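# Adaptive Regularization Destabilizes Dimensional Collapse in ReduNet

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReduNet is a white-box network whose layers are ascent steps on the maximal coding rate reduction (MCR²) objective. Its variants AR-ReduNet and LA-ReduNet replace the identity matrix in each coding rate by $\alpha I$, where $\alpha$ solves a unit-determinant equation. This parameter was introduced to approximate the Gaussian rate-distortion function more accurately. We ask whether it also changes the features at which the network can settle, and we show that it does. With a constant regularizer, low-rank configurations attract open sets of inputs. With the adaptive regularizer, every equilibrium of $m$ features in $\mathbb R^n$ whose rank is below $\min\{n,m\}$ is linearly unstable. This holds for any $k\ge2$ classes, any class sizes and any precision $0<\epsilon<1$. If every class has more than $n-k$ samples, we further prove that every local maximizer of the adaptive objective has rank $n$, and that small-step gradient ascent converges to features of rank $n$ from almost every input. Thus maximal rank, known as a property of global MCR² optima, becomes a property of all local optima.

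## 1. Introduction

White-box networks derive their layers from an explicit objective, so that their features can be studied mathematically. ReduNet [1] does this with the MCR² principle [2], which expands the whole feature set while compressing each class. One aim of the principle is diversity: the features should occupy as many dimensions as possible. Cross-entropy training, by contrast, tends to collapse each class to a point [3].

Two lines of earlier work are relevant here. The first studies the objective with a constant regularizer. Yu et al. [2] proved that global maximizers are maximally diverse under rank and precision assumptions. Wang et al. [4] replaced the norm constraints by a small Frobenius penalty and showed that every critical point is a local maximizer or a strict saddle. Local error bounds and linear convergence followed in [5]. However, the local maximizers in [4, 5] include configurations of low rank, and only the global ones are guaranteed to fill the feature space.

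The second line modifies the network. Huang et al. introduced the adaptive parameter $\alpha$ in AR-ReduNet [6]. In LA-ReduNet [7] they combined it with a normalized spherical update, and proved finite termination under threshold and step-size conditions. In that proof, the dependence of $\alpha$ on the features is bounded as an error term. To our knowledge, its effect on the stable features has not been examined.

This effect could be expected to be small. When each of $k$ equal classes is collapsed to a line, all the adaptive parameters are $1-O(k\log n/n)$, close to their value in ReduNet. Nevertheless, the small difference between the global and class-wise parameters reverses the stability of that configuration. Our contributions are the following.

1. For the update direction shared by AR-ReduNet and LA-ReduNet, every equilibrium of rank below $\min\{n,m\}$ is unstable, whatever positive step sizes the samples use. The main tool is a lower bound on the gap between the implicit parameters.

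2. For the adaptive objective itself, every critical point of rank below $n$ is a strict saddle when each class has more than $n-k$ samples. Gradient ascent therefore converges to full rank from almost every input. The unit-sphere constraints are kept, and no penalty or rank constraint is added.

3. Neither conclusion holds for ReduNet, which has low-rank attractors under the same constraints.

Section 2 fixes the notation. Section 3 proves the instability results, Section 4 compares them with ReduNet, and Section 5 concludes.

## 2. Preliminaries

### 2.1. MCR² Objective with Adaptive Regularization

Let $n\ge2$ and $Z=[z_1,\dots,z_m]\in\mathcal M=(\mathbb S^{n-1})^m$. The samples are divided into $k\ge2$ nonempty classes. Class $j$ has $m_j$ samples, feature matrix $Z_j$ and weight $p_j=m_j/m$. Fix $0<\epsilon<1$ and put $c=\epsilon^{-2}$. Logarithms are natural. The matrices

$$\Sigma_j=\frac n{m_j}Z_jZ_j^{\rm T},\qquad \Sigma=\frac nmZZ^{\rm T}=\sum_jp_j\Sigma_j$$

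all have trace $n$. Following [6, 7], define $\alpha,\alpha_j\in[0,1]$ by

$$\det(\alpha I+\Sigma)=1,\qquad \det(\alpha_jI+\Sigma_j)=1,\tag{1}$$

and define the adaptive objective

$$F(Z)=\frac12\log\det(\alpha I+c\Sigma)-\sum_j\frac{p_j}2\log\det(\alpha_jI+c\Sigma_j).\tag{2}$$

The matrices in (1) are positive definite. By the implicit function theorem, $\alpha$, $\alpha_j$ and $F$ are real-analytic. Writing a dot for a directional derivative, we have

$$\dot\alpha=-\frac{\operatorname{tr}\big((\alpha I+\Sigma)^{-1}\dot\Sigma\big)}{\operatorname{tr}(\alpha I+\Sigma)^{-1}},\tag{3}$$

and likewise for $\alpha_j$. If $\operatorname{rank}Z<n$, then $\alpha$ and all $\alpha_j$ are positive.

### 2.2. Update Directions, Layers and Equilibria

For a sample $i$ of class $j$, let

$$g_i=\frac nmM_jz_i,\qquad M_j=\nu(\Sigma)-\nu_j(\Sigma_j),\qquad g_{{\rm T},i}=(I-z_iz_i^{\rm T})g_i,$$

where

$$\nu(\sigma)=\frac c{\alpha+c\sigma}-\frac\rho{\alpha+\sigma},\qquad \nu_j(s)=\frac c{\alpha_j+cs}-\frac{\rho_j}{\alpha_j+s}.\tag{4}$$

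We consider three choices of the field $G_{\rm T}=[g_{{\rm T},1},\dots,g_{{\rm T},m}]$.

- The **constant direction** has $\alpha=\alpha_j=1$ and $\rho=\rho_j=0$. It is used by ReduNet.
- The **frozen direction** has $\alpha,\alpha_j$ from (1) and $\rho=\rho_j=0$. It is used by AR-ReduNet and LA-ReduNet, which recompute the parameters at each layer but do not differentiate them.
- The **exact direction** has $\alpha,\alpha_j$ from (1) and $\rho=\operatorname{tr}(\alpha I+c\Sigma)^{-1}/\operatorname{tr}(\alpha I+\Sigma)^{-1}$, with $\rho_j$ defined likewise. By (3), it is the Riemannian gradient of $F$.

In each case $0\le\rho<1$. Hence, when $\alpha>0$,
$$\nu'(\sigma)=-(\alpha/c+\sigma)^{-2}+\rho(\alpha+\sigma)^{-2}<0\qquad(\sigma\ge0).$$

An **analytic layer** is a map $\Phi:\mathcal M\to\mathcal M$ of the form

$$\Phi(Z)_i=\frac{z_i+\eta_i(Z)g_{{\rm T},i}}{\|z_i+\eta_i(Z)g_{{\rm T},i}\|_2},\tag{5}$$

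where the functions $\eta_i$ are positive and real-analytic.

ReduNet and AR-ReduNet normalize $z_i+\eta g_i$. For their directions, $\alpha_jI+c\Sigma_j\succeq(cn/m_j)z_iz_i^{\rm T}$ gives $z_i^{\rm T}g_i>-p_j$. For $0<\eta\le1$ they are therefore analytic layers, with $\eta_i=\eta/(1+\eta z_i^{\rm T}g_i)$.

LA-ReduNet with step parameter $t\in(0,1)$ and threshold $\tau>0$ also has the form (5). It takes $\eta_i=2t/((1-t^2)\|g_{{\rm T},i}\|_2)$ when $\|g_{{\rm T},i}\|_2>\tau$, and $\eta_i=0$ otherwise. It becomes an analytic layer if $t$ is constant or analytic and the cutoff is removed, with $(\|g_{{\rm T},i}\|_2^2+\tau^2)^{1/2}$ replacing $\|g_{{\rm T},i}\|_2$.

An **equilibrium** is a zero of $G_{\rm T}$. Equivalently, $M_jz_i=\lambda_iz_i$ for every sample, and we call $\lambda_i$ the multiplier of sample $i$. The Jacobian $J$ of $G_{\rm T}$ at an equilibrium acts on tangent vectors $\xi=[\xi_1,\dots,\xi_m]$ by

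$$(J\xi)_i=\frac nm\Big[(M_j-\lambda_iI)\xi_i+(I-z_iz_i^{\rm T})\dot M_jz_i\Big].\tag{6}$$

If $\xi$ is supported on class $j$ and $\xi Z^{\rm T}$ is skew-symmetric, then no covariance changes to first order, and

$$(J\xi)_i=\frac nm(M_j-\lambda_iI)\xi_i.\tag{7}$$

We call an equilibrium **unstable** if $DJ$ has a positive real eigenvalue for every operator $D$ that multiplies the columns by positive numbers. It suffices to find a subspace, invariant under $J$ and all such $D$, on which $J$ is symmetric and has a positive eigenvalue. Indeed, on that subspace $DJ$ is similar to $D^{1/2}JD^{1/2}$, which is congruent to $J$.

Finally, the classes are **orthogonal** if $Z_j^{\rm T}Z_l=0$ for all $j\ne l$.

## 3. Instability of Collapse under Adaptive Regularization

### 3.1. Linearization at Rank-Deficient Equilibria

For the frozen direction, (6) contains derivatives of the implicit parameters, so $J$ cannot be treated as a Hessian. These derivatives vanish when the samples move toward a direction that no sample uses. This reduces the problem to orthogonal classes. The remaining task is to find one class that gains by spreading out, and the following proposition identifies it.

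**Proposition 1.** *Let $Z$ be an equilibrium of the frozen or the exact direction with $\operatorname{rank}Z<n$, and let $u$ be a unit vector with $Z^{\rm T}u=0$.*

*(a) There is a symmetric $m\times m$ matrix $H$ such that $J(u\zeta^{\rm T})=\frac nm\,u(H\zeta)^{\rm T}$ for all $\zeta\in\mathbb R^m$. If the classes are not orthogonal, then $H$ has a positive eigenvalue.*

*Suppose now that the classes are orthogonal. Select a class $j$ that minimizes*

$$\frac1{m_j}\log\det\Big(I+\frac{p_j}\alpha\Sigma_j\Big).\tag{8}$$

*Let $s^*$ be the largest eigenvalue of $\Sigma_j$, and put $f(s)=\nu(p_js)-\nu_j(s)$.*

*(b) For the frozen direction, $f(s)>f(s^*)$ for all $s\in[0,s^*)$, and*
$$f(0)-f(s^*)\ge\frac{(c-1)(1-p_j)}{8np_j}.$$

*(c) For the exact direction, $f(s)>f(s^*)$ for some eigenvalue $s\ge0$ of $\Sigma_j$.*

The supporting lemmas are in Appendices A and B, and the proof is in Appendix C. Notice that, for orthogonal classes, $M_j$ acts as $f(\Sigma_j)$ on the range of $\Sigma_j$, and $M_ju=f(0)u$.

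### 3.2. Rank of Stable Equilibria and Local Maximizers

Both proofs below group the samples by multiplier and perturb along a linear dependence. This device is due to Benedetto and Fickus [8], who used it for the frame potential.

**Theorem 1.** *Let $Z$ be an equilibrium of the frozen direction with $\operatorname{rank}Z<n$ whose columns are not orthonormal. Then $Z$ is unstable. In particular, every equilibrium of rank below $\min\{n,m\}$ is unstable.*

*If moreover the classes are orthogonal, then $J$ has an eigenvalue of at least*

$$\frac{(\epsilon^{-2}-1)(1-p_{\max})}{8m\,p_{\max}},\qquad p_{\max}=\max_jp_j.\tag{9}$$

*Proof.* By Proposition 1(a), it suffices to show that $H$ has a positive eigenvalue, and we may assume that the classes are orthogonal. Since $\operatorname{tr}(Z_j^{\rm T}Z_j)=m_j$, concavity of the logarithm bounds the quantity (8) for every class:

$$\frac1{m_j}\log\det\Big(I+\frac n{m\alpha}Z_j^{\rm T}Z_j\Big)\le\log\Big(1+\frac n{m\alpha}\Big).$$

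Equality holds exactly when $Z_j^{\rm T}Z_j=I$. Some class is not orthonormal, so the selected class $j$ is not orthonormal. Therefore $s^*>n/m_j$.

Let $U$ be the eigenspace of $\Sigma_j$ for $s^*$. By Proposition 1(b), $U$ is a whole eigenspace of the restriction of $M_j$ to the range of $\Sigma_j$. Every sample of class $j$ is an eigenvector of this restriction, so it lies in $U$ or in $U^\perp$. The number of samples in $U$ is thus

$$\frac{m_j}n\,s^*\dim U>\dim U.$$

Hence some $\zeta\neq0$ supported on these samples satisfies $Z\zeta=0$. Their common multiplier is $f(s^*)$, and (7) gives

$$J(u\zeta^{\rm T})=\frac nm\big(f(0)-f(s^*)\big)u\zeta^{\rm T}.\tag{10}$$

Proposition 1(b) now yields instability and (9). ∎

**Theorem 2.** *Suppose that $m_j>n-k$ for every $j$. At every critical point of $F$ on $\mathcal M$ with rank below $n$, the Hessian has a positive eigenvalue. Thus every such point is unstable, and every local maximizer of $F$ has rank $n$.*

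*Proof.* For the exact direction, $J$ is the Hessian. Suppose that $J\preceq0$ at a critical point of rank below $n$. By Proposition 1(a), the classes are orthogonal.

Divide the samples of the selected class $j$ into groups according to their multipliers. Distinct groups are orthogonal, since $M_j$ is symmetric. Let $\mu$ be the largest eigenvalue of $M_j$.

A linearly dependent group must have multiplier $\mu$. Indeed, suppose that its multiplier is $\lambda<\mu$. Take an eigenvector $w_0$ of $M_j$ for $\mu$, and a vector $\zeta\ne0$ supported on the group with $Z\zeta=0$. Then $w_0\zeta^{\rm T}$ is tangent, and by (7) it is an eigenvector of $J$ with eigenvalue $\frac nm(\mu-\lambda)>0$.

The other classes occupy at least $k-1$ dimensions, so $\operatorname{rank}Z_j\le n-k<m_j$. Hence some group $\mathcal A$ is dependent, and its multiplier is $\mu$.

On the other hand, an eigenvector of $\Sigma_j$ for $s^*$ is not orthogonal to all samples of class $j$. So there is a group $\mathcal B$ with multiplier $\lambda=f(s^*)$. Proposition 1(c) gives $\lambda<\mu$, and therefore $\mathcal B$ is linearly independent.

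Comparing trace with rank, $\sum_{i\in\mathcal A}z_iz_i^{\rm T}$ has a unit eigenvector $w$ with eigenvalue $a>1$, and $\sum_{i\in\mathcal B}z_iz_i^{\rm T}$ has a unit eigenvector $v$ with eigenvalue $b\in(0,1]$. Define

$$\xi_i=\frac{v^{\rm T}z_i}b\,w\quad(i\in\mathcal B),\qquad \xi_i=-\frac{w^{\rm T}z_i}a\,v\quad(i\in\mathcal A),$$

and $\xi_i=0$ otherwise. This vector is tangent, and $\xi Z^{\rm T}=wv^{\rm T}-vw^{\rm T}$ is skew-symmetric. By (7),

$$\langle\xi,J\xi\rangle_F=\frac nm(\mu-\lambda)\Big(\frac1b-\frac1a\Big)>0,$$

which is a contradiction. ∎

The condition $m_j>n-k$ holds for all three datasets in [7], where the feature dimension is $512$.

### 3.3. Rank of the Limiting Features

The input is called typical below if it lies outside a null set for the volume on $\mathcal M$. The null set may depend on the layer.

**Theorem 3.** *Let $Z^{(\ell+1)}=\Phi(Z^{(\ell)})$.*

*(a) Let $\Phi$ be any analytic layer with the frozen direction, such as AR-ReduNet with $0<\eta\le1$. For typical $Z^{(0)}$, if the sequence converges, then its limit has rank $\min\{n,m\}$.*

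*(b) Suppose that $m_j>n-k$ for every $j$. There is $\eta_0>0$ such that, for the exact direction with a constant step $\eta_i=\eta\in(0,\eta_0]$, the sequence always converges. For typical $Z^{(0)}$, its limit has rank $n$.*

*Proof.* A limit is a fixed point of $\Phi$, and hence an equilibrium. By Lemma 3 in Appendix D, the inputs whose limit is unstable form a null set. Theorems 1 and 2 then give both statements about rank.

For convergence in (b), we use the argument of [9]. By compactness, for small $\eta$ and all $Z$,

$$F(\Phi(Z))-F(Z)\ge\frac\eta2\|G_{\rm T}(Z)\|_F^2\ge\frac12\|G_{\rm T}(Z)\|_F\,\|\Phi(Z)-Z\|_F.$$

Thus $F(Z^{(\ell)})$ increases to a limit $F_\infty$. Put $\Delta_\ell=F_\infty-F(Z^{(\ell)})$. If some $\Delta_\ell$ is zero, the sequence is eventually constant.

Otherwise, we apply the Łojasiewicz gradient inequality to the analytic function $F$ on the compact manifold $\mathcal M$. It gives $C>0$ and $\vartheta\in(0,1)$ with $\Delta_\ell^\vartheta\le C\|G_{\rm T}(Z^{(\ell)})\|_F$ for large $\ell$. By concavity,

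$$\Delta_\ell^{1-\vartheta}-\Delta_{\ell+1}^{1-\vartheta}\ge\frac{1-\vartheta}{2C}\,\|Z^{(\ell+1)}-Z^{(\ell)}\|_F.$$

The step lengths are summable, so the sequence converges. ∎

A layer with the exact direction stores $\frac nm\nu(\Sigma)$ and the $k$ matrices $\frac nm\nu_j(\Sigma_j)$. It thus has the same storage as a ReduNet layer.

Theorem 1 concerns the direction of LA-ReduNet, and Theorem 2 concerns its objective. Theorem 3(a) applies to LA-ReduNet only after the smoothing described in Section 2.2. Some such change is necessary, because a hard threshold $\tau>0$ fixes a whole neighborhood of every equilibrium.

## 4. Comparison with ReduNet

### 4.1. Attracting Configurations of Prescribed Rank

Let $1\le r_j<m_j$ and $\sum_jr_j\le n$. Let $\mathcal T$ be the set of $Z\in\mathcal M$ such that:

- the classes are orthogonal;
- $\Sigma_j=(n/r_j)P_j$, where $P_j$ is an orthogonal projection of rank $r_j$;
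- no class splits into two nonempty mutually orthogonal sets.

We call $\mathcal T$ *attracting* if every orbit starting in some open neighborhood of $\mathcal T$ converges to a point of $\mathcal T$.

**Theorem 4.** *The set $\mathcal T$ is nonempty.*

*(a) If $\epsilon^2r_j<n\sqrt{p_j}$ for all $j$, then $\mathcal T$ is attracting for ReduNet whenever $0<\eta\le1$ and $\eta<m\epsilon^2/(2n)$.*

*(b) If $r_j=np_j$ for all $j$, then $\mathcal T$ is attracting for AR-ReduNet for all sufficiently small $\eta>0$.*

The proof is in Appendix E. Part (a) is the unit-sphere counterpart of the low-rank local maximizers in [4], and its precision condition is the one in [2]. Part (b) shows that the adaptive rule does have attractors of full rank.

### 4.2. Classes Collapsed to Lines

Take equal classes with $m_j\ge2$ and $r_j=1$, where $k<n$. Then (1) becomes

$$-\log\alpha=\frac kn\log\Big(1+\frac n{k\alpha}\Big),\qquad-\log\alpha_j=\frac1n\log\Big(1+\frac n{\alpha_j}\Big).$$

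As in (10), a perturbation that spreads one class into an unused dimension has eigenvalue $\frac nm(f(0)-f(n))$.

Fix $k$ and $\epsilon$, and let $n\to\infty$. For both the constant and the frozen direction, $f(n)\sim(k-1)/n$. For the constant direction $f(0)=0$, whereas for the frozen direction
$$f(0)=c\,(1/\alpha-1/\alpha_j)\sim c(k-1)\frac{\log n}n.$$
The eigenvalue is therefore asymptotic to

$$-\frac{k-1}m\quad\text{(constant)},\qquad\qquad\frac{(k-1)\log n}{m\epsilon^2}\quad\text{(frozen)}.$$

In particular, (9) is sharp up to a factor $O(\log n)$ at fixed $\epsilon$. Table 1 evaluates the exact formulas for the parameters of [7].

| $k$ | $\alpha$ | $\alpha_j$ | $f(0)-f(n)$, constant | $f(0)-f(n)$, frozen |
|---|---|---|---|---|
| 10 | 0.924 | 0.988 | −0.0175 | 0.756 |
| 100 | 0.653 | 0.988 | −0.190 | 5.57 |

*Table 1. Stability of classes collapsed to orthogonal lines, for $n=512$ and $\epsilon=0.3$.*

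With $m=50000$, Theorem 4(a) covers the standard step $\eta=0.5$. Thus ReduNet drives inputs sufficiently close to this configuration to rank $k$. The same configuration is unstable for the adaptive direction.

## 5. Conclusions and Discussions

The adaptive parameter changes the stable features of ReduNet qualitatively. The constant regularizer admits low-rank attractors. The adaptive regularizer makes every collapsed equilibrium unstable and, for sufficiently large classes, removes every rank-deficient local maximizer of the objective.

Three questions remain. We have not proved that orbits of the frozen direction converge, so Theorem 3(a) does not exclude non-stationary attractors of low rank. Our conclusions concern rank, and give no explicit lower bound on the smallest singular value. Finally, we do not know whether Theorem 2 extends to all class sizes, with $\min\{n,m\}$ in place of $n$.

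## Appendices

Appendices A and B contain the two lemmas behind Proposition 1, which is proved in Appendix C. Appendices D and E complete the proofs of Theorems 3 and 4.

## Appendix A. Linearization along an Unused Direction

**Lemma 1.** *Let $Z$ and $u$ be as in Proposition 1. Put $\phi(\sigma)=(\nu(0)-\nu(\sigma))/\sigma$ for $\sigma>0$ and $\phi(0)=0$, and define $\phi_j$ from $\nu_j$ in the same way. Then $\Sigma$ commutes with every $\Sigma_j$, and $J(u\zeta^{\rm T})=\frac nmu(H\zeta)^{\rm T}$ with*

$$H=\operatorname{diag}\big(\nu(0)-\nu_{j(i)}(0)-\lambda_i\big)-\frac nmZ^{\rm T}\phi(\Sigma)Z+\bigoplus_j\frac n{m_j}Z_j^{\rm T}\phi_j(\Sigma_j)Z_j.\tag{11}$$

*Here $j(i)$ is the class of sample $i$.*

*Proof.* Every sample of class $j$ is an eigenvector of $M_j$, so $M_j$ commutes with $\Sigma_j$. Hence $\nu(\Sigma)$ commutes with $\Sigma_j$. Since $\nu$ is injective, $\Sigma$ is a polynomial in $\nu(\Sigma)$, and the first claim follows.

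For $\xi=u\zeta^{\rm T}$, put $w=\frac nmZ\zeta$, which lies in the range of $\Sigma$. With $\Sigma^+$ the pseudoinverse, let $\Omega=u(\Sigma^+w)^{\rm T}-(\Sigma^+w)u^{\rm T}$. Then

$$\dot\Sigma=uw^{\rm T}+wu^{\rm T}=\Omega\Sigma-\Sigma\Omega.$$

The map $\Sigma\mapsto\nu(\Sigma)$, including its dependence through $\alpha$ and $\rho$, is smooth and commutes with orthogonal conjugation. Its derivative along $\dot\Sigma$ is therefore

$$\Omega\nu(\Sigma)-\nu(\Sigma)\Omega=-u\big(\phi(\Sigma)w\big)^{\rm T}-\big(\phi(\Sigma)w\big)u^{\rm T}.$$

The same calculation applies to each $\Sigma_j$. Substituting into (6), and using $u^{\rm T}z_i=0$ and $M_ju=(\nu(0)-\nu_j(0))u$, gives (11). ∎

## Appendix B. A Gap between the Implicit Parameters

**Lemma 2.** *Suppose that the classes are orthogonal and $\operatorname{rank}Z<n$. Let $j$ minimize (8), and put $p=p_j$, $x^*=ps^*/\alpha$ and $\kappa=\alpha_j/\alpha$. Then $x^*>1$ and*

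$$\kappa>\frac{1+x^*}{p+x^*}>1.\tag{12}$$

*Proof.* Let $x_1,\dots,x_n$ be the eigenvalues of $p\Sigma_j/\alpha$. Orthogonality and (1) give

$$\sum_{h=1}^k\log\det(I+p_h\Sigma_h/\alpha)=\log\det(I+\Sigma/\alpha)=-n\log\alpha.$$

By the choice of $j$, and since $\operatorname{tr}\Sigma_j=n$,

$$\sum_l\log(1+x_l)\le-pn\log\alpha,\qquad\sum_lx_l=\frac{pn}\alpha.\tag{13}$$

The function $\log(1+x)/x$ is decreasing. So (13) implies
$$\frac{\log(1+x^*)}{x^*}\le-\alpha\log\alpha\le\frac1e<\log2,$$
and hence $x^*>1$.

Put $q(x)=x-\log(1+x)$. From (13),

$$\sum_lq(x_l)\ge pn\Big(\frac1\alpha+\log\alpha\Big)\ge pn.\tag{14}$$

For $x>0$, the elementary inequality $\log(1+x)>2x/(2+x)$ gives

$$\frac{\rm d}{{\rm d}x}\,\frac{(1+x)q(x)}{x^2}=\frac{(2+x)\log(1+x)-2x}{x^3}>0.$$

Comparing the values at $x/p$ and $x$, we obtain $q(x/p)>q(x)(1+x)/(p(p+x))$. Therefore, for $0<x\le x^*$,

$$\frac1p\log(1+x)-\log\Big(1+\frac xp\Big)=q\Big(\frac xp\Big)-\frac{q(x)}p>\frac{1-p}{p(p+x^*)}\,q(x).\tag{15}$$

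Combining (13), (14) and (15) yields

$$
\begin{aligned}
\log\det(\alpha I+\Sigma_j)&=n\log\alpha+\sum_l\log\Big(1+\frac{x_l}p\Big)\\
&\le\sum_l\Big[\log\Big(1+\frac{x_l}p\Big)-\frac1p\log(1+x_l)\Big]<-n\,\frac{1-p}{p+x^*}.
\end{aligned}
$$

This is negative, so $\kappa>1$ by (1). Then $\alpha_jI+\Sigma_j\preceq\kappa(\alpha I+\Sigma_j)$, which gives $0\le n\log\kappa+\log\det(\alpha I+\Sigma_j)$. Thus
$$\kappa-1\ge\log\kappa>\frac{1-p}{p+x^*},$$
which is (12). ∎

## Appendix C. Proof of Proposition 1

**Part (a).** Lemma 1 provides $H$. Suppose that class $j$ is not orthogonal to all other classes. Then $\Sigma-p_j\Sigma_j$ is positive semidefinite, commutes with $\Sigma_j$, and does not vanish on the range of $\Sigma_j$. Hence there is a unit vector $v$ with $\Sigma_jv=sv$, $\Sigma v=\sigma v$ and $\sigma>p_js>0$.

Let $\zeta$ equal $\sqrt{n/(m_js)}\,Z_j^{\rm T}v$ on class $j$ and zero elsewhere. Then $\|\zeta\|_2=1$ and $Z\zeta=\sqrt{m_js/n}\,v$. Moreover, $\lambda_i=\nu(\sigma)-\nu_j(s)$ whenever $\zeta_i\ne0$. By (11),

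$$\zeta^{\rm T}H\zeta=\big[\sigma\phi(\sigma)-s\phi_j(s)\big]-p_js\phi(\sigma)+s\phi_j(s)=(\sigma-p_js)\phi(\sigma)>0.$$

**Part (b).** We use the notation of Lemma 2. The first assertion will be proved for all $c\ge1$, since the case $c=1$ is needed in part (c). Direct calculation gives

$$f(0)-f(s^*)=\frac ca-\frac c{a'},\qquad a=\alpha+\frac{\alpha^2}{cps^*},\qquad a'=\alpha_j+\frac{\alpha_j^2}{cs^*}.$$

By (12) and $p/x^*=\alpha/s^*<\alpha_j/s^*$,

$$\alpha_j+\frac{\alpha_j^2}{s^*}>\alpha_j\Big(1+\frac p{x^*}\Big)>\alpha\Big(1+\frac1{x^*}\Big)=\alpha+\frac{\alpha^2}{ps^*}.$$

Consequently $a'-a>(1-1/c)(\alpha_j-\alpha)\ge0$, and $f(0)>f(s^*)$.

The derivative $f'(s)$ has the sign of $(\alpha+cps)-\sqrt p\,(\alpha_j+cs)$, which is strictly decreasing in $s$. So $f$ is either strictly decreasing, or first strictly increasing and then strictly decreasing. Together with $f(0)>f(s^*)$, this proves $f(s)>f(s^*)$ on $[0,s^*)$.

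For the quantitative bound, $x^*>1$ gives $a\le2\alpha$, and $s^*\ge1\ge\alpha_j$ gives $a'\le2\alpha_j$. Using (12) and $s^*\le n$, we obtain

$$f(0)-f(s^*)\ge\frac{c-1}{4\alpha}\Big(1-\frac1\kappa\Big)\ge\frac{(c-1)(1-p)}{4\alpha(1+x^*)}\ge\frac{(c-1)(1-p)}{8np}.$$

**Part (c).** Write $s=\alpha_jy$ and $x=\theta y$, where $\theta=p\kappa$. Let $y_1,\dots,y_n$ be the eigenvalues of $\Sigma_j/\alpha_j$, including zeros. Let $y^*$ be the largest, and let $x_l=\theta y_l$. Define

$$\psi(x)=\frac1{(1+x)(1+cx)},\qquad\omega=\frac{1-\rho}{c-1},\qquad\omega_j=\frac{1-\rho_j}{c-1}.$$

Then (4) becomes

$$\tilde f(y):=\frac{\alpha_j}{c-1}f(\alpha_jy)=\kappa\Big(\psi(x)+\frac\omega{1+x}\Big)-\psi(y)-\frac{\omega_j}{1+y}.\tag{16}$$

The definitions of $\rho$ and $\rho_j$ give

$$\omega_j=\frac{\sum_ly_l\psi(y_l)}{\sum_l(1+y_l)^{-1}},\qquad\omega\ge\frac{\sum_lx_l\psi(x_l)}{\sum_l(1+x_l)^{-1}}.\tag{17}$$

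To see the inequality, note that $\omega$ equals the same ratio taken over the spectrum of $\Sigma/\alpha$. By orthogonality, that spectrum arises from $(x_l)$ by replacing some zeros with positive numbers. This raises the numerator and lowers the denominator.

*Case 1: $\theta\ge1$.* Here $x_l\psi(x_l)\ge y_l\psi(y_l)/\theta$ and $(1+x_l)^{-1}\le(1+y_l)^{-1}$. So $\omega\ge\omega_j/\theta$, and hence $\kappa\omega\ge\omega_j$. Since $\kappa>1$ and $x\ge y$, every $y>0$ satisfies

$$\tilde f(0)-\tilde f(y)=\kappa\big(1-\psi(x)\big)-\big(1-\psi(y)\big)+\frac{\kappa\omega x}{1+x}-\frac{\omega_jy}{1+y}>0.$$

As $\Sigma_j$ is singular, we may take $s=0$.

*Case 2: $\theta<1$.* Let $\langle\cdot\rangle$ denote the average over $l$ with weights proportional to $(1+y_l)^{-1}$. Both $x/(1+cx)$ and $(1+y)/(1+x)$ increase with $y$. By (17) and Chebyshev's sum inequality,

$$\omega\ge\Big\langle\frac x{1+cx}\cdot\frac{1+y}{1+x}\Big\rangle\Big/\Big\langle\frac{1+y}{1+x}\Big\rangle\ge\Big\langle\frac x{1+cx}\Big\rangle,\qquad\omega_j=\Big\langle\frac y{1+cy}\Big\rangle.$$

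Put $\delta=\omega_j-\omega$ and
$$\gamma(y)=\frac y{1+cy}-\frac x{1+cx}=\frac{y-x}{(1+cx)(1+cy)}.$$
Let $\hat y$ maximize $\gamma$ among $y_1,\dots,y_n$, and write $\hat\gamma=\gamma(\hat y)>0$. Then

$$\delta\le\langle\gamma\rangle\le\hat\gamma.\tag{18}$$

Also put $f_1(y)=\kappa/(1+x)-1/(1+y)$. Part (b) with $c=1$ shows that

$$f_1(y)>f_1(y^*)\qquad(0\le y<y^*).\tag{19}$$

Suppose first that $\hat y=y^*$. The identity $1-\psi(x)=\frac x{1+x}\big(1+\frac c{1+cx}\big)$ gives

$$\tilde f(0)-\tilde f(y)=\big(f_1(0)-f_1(y)\big)\Big(1+\omega+\frac c{1+cx}\Big)+\frac y{1+y}\big(c^2\gamma(y)-\delta\big).$$

At $y=y^*$, the first term is positive by (19), and the second is nonnegative by (18). We may again take $s=0$.

Suppose next that $\hat y<y^*$. Direct expansion gives $\psi(x)-\psi(y)=\gamma(y)\big((1+y)^{-1}+b(y)\big)$, where

$$b(y)=\frac1{1+x}+(c-1)\Big(1-\frac x{1+x}\cdot\frac y{1+y}\Big)$$

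is positive and strictly decreasing in $y$. Thus (16) reads

$$\tilde f(y)=(\kappa-1)\psi(x)+\omega f_1(y)+\Big[\frac{\gamma(y)-\delta}{1+y}+\gamma(y)b(y)\Big].$$

The first term is decreasing in $y$. The second is larger at $\hat y$ than at $y^*$, by (19). Since $\gamma(y^*)\le\hat\gamma$ and $\delta\le\hat\gamma$, the bracket at $y^*$ is at most

$$\frac{\hat\gamma-\delta}{1+y^*}+\hat\gamma\,b(y^*)<\frac{\hat\gamma-\delta}{1+\hat y}+\hat\gamma\,b(\hat y).$$

The right-hand side is the bracket at $\hat y$. Hence $\tilde f(\hat y)>\tilde f(y^*)$, and we take $s=\alpha_j\hat y$. ∎

## Appendix D. Avoidance of Unstable Equilibria

The next lemma follows the saddle-avoidance scheme of Lee et al. [10]; see [11] for the use of analyticity to dispense with small steps. We include a proof because the frozen direction is not assumed to be a gradient.

**Lemma 3.** *For an analytic layer $\Phi$, the inputs whose orbits converge to an unstable equilibrium form a null set.*

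*Proof.* Scaling the $\eta_i$ to zero gives a homotopy from $\Phi$ to the identity of the compact connected manifold $\mathcal M$. So $\Phi$ has degree one and is surjective. By Sard's theorem, it has a regular point. By analyticity, its critical set is null. Off that set $\Phi$ is a local diffeomorphism, so preimages of null sets are null.

At an unstable equilibrium, the derivative $L=I+DJ$ of $\Phi$ has an eigenvalue greater than one. Split the tangent space as $E_{\rm s}\oplus E_{\rm u}$, according to whether the eigenvalues of $L$ have modulus at most one or greater than one. Choose norms and numbers $1<a<b$ such that $\|Lv\|\le a\|v\|$ on $E_{\rm s}$ and $\|Lv\|\ge b\|v\|$ on $E_{\rm u}$. Use the maximum of these norms on the sum. In a chart centered at the equilibrium, choose a closed ball $B$ on which $\Phi-L$ has Lipschitz constant $\delta<(b-a)/2$.

Suppose that the difference $v$ of two points of $B$ satisfies $\|v_{\rm s}\|\le\|v_{\rm u}\|$. The difference $v'$ of their images then satisfies

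$$\|v'_{\rm s}\|\le(a+\delta)\|v_{\rm u}\|\le(b-\delta)\|v_{\rm u}\|\le\|v'_{\rm u}\|.$$

Since $b-\delta>1$, two distinct such points cannot both remain in $B$ forever. The closed set of points that do remain in $B$ thus meets each translate of $E_{\rm u}$ at most once. It is null by Fubini's theorem.

The interiors of countably many such balls cover the unstable equilibria. An orbit converging to one of these equilibria eventually lies in one of the corresponding null sets. Taking iterated preimages proves the lemma. ∎

## Appendix E. Proof of Theorem 4

**The set $\mathcal T$.** For $r=r_j$, consider the Gram matrix of a harmonic frame,

$$\Gamma_{ab}=\frac1r\sum_{h=0}^{r-1}\exp\Big(\frac{2\pi\mathrm i}{m_j}\Big(h-\frac{r-1}2\Big)(a-b)\Big),\qquad1\le a,b\le m_j.$$

It is real, has unit diagonal, and equals $m_j/r$ times a projection of rank $r$. Also $\Gamma_{a,a+1}=\sin(\pi r/m_j)/(r\sin(\pi/m_j))\ne0$. Realizing these Gram matrices in orthogonal subspaces gives a point of $\mathcal T$.

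Fix $Z\in\mathcal T$, and let $U_j$ be the range of $P_j$. Consider the map $Z_j\mapsto\Sigma_j$ from unit vectors in $U_j$ to symmetric operators of trace $n$ on $U_j$. This map is a submersion at $Z_j$, as observed in [12]. Indeed, a symmetric operator orthogonal to the image of its derivative has every sample as an eigenvector. It is then scalar, because the class does not split.

Hence $\mathcal T$ is a manifold of equilibria. Its tangent space consists of the vectors $\Omega Z+\xi'$, where $\Omega$ is skew-symmetric and $\xi'$ is a tangent vector that moves each class within $U_j$ with $\dot\Sigma_j=0$.

**The Jacobian.** On $\mathcal T$, each sample is an eigenvector of $\Sigma$ and of its own $\Sigma_j$. So (3) gives $\dot\alpha=\dot\alpha_j=0$ along every tangent vector. For both the constant and the frozen direction, $J$ is therefore symmetric, and (6) gives

$$\langle\xi,J\xi\rangle_F=\frac nm\sum_i\xi_i^{\rm T}(M_{j(i)}-\lambda_iI)\xi_i-\frac12\operatorname{tr}\big[(\nu(\Sigma)\dot\Sigma)^2\big]+\sum_j\frac{p_j}2\operatorname{tr}\big[(\nu_j(\Sigma_j)\dot\Sigma_j)^2\big].\tag{20}$$

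Put $P_0=I-\sum_jP_j$, $s_j=n/r_j$, $\sigma_j=p_js_j$ and $\sigma_0=0$. The index $0$ is omitted if $P_0=0$. Write $a_l=\nu(\sigma_l)$, $b_j=\nu_j(s_j)$ and $b_j^0=\nu_j(0)$. Then

$$a_l-a_j=(\sigma_j-\sigma_l)a_la_j,\qquad b_j^0-b_j=s_jb_jb_j^0.\tag{21}$$

The multiplier of class $j$ is $a_j-b_j$. For $l\ne j$, the matrix $M_j$ acts as $a_l-b_j^0$ on the range of $P_l$.

Let $\Xi_j$ be the block of $\xi$ belonging to class $j$, and put $S_j=P_j\dot\Sigma_jP_j$. For $l\ne j$, write $P_l\Xi_j=K_{lj}Z_j+N_{lj}$, where $K_{lj}=P_lK_{lj}P_j$ and $N_{lj}Z_j^{\rm T}=0$. Set $K_{j0}=0$. The remaining nonzero blocks of the covariance derivatives are, up to transposition,

$$P_l\dot\Sigma_jP_j=s_jK_{lj},\qquad P_j\dot\Sigma P_j=p_jS_j,\qquad P_l\dot\Sigma P_j=\sigma_jK_{lj}+\sigma_lK_{jl}^{\rm T}.$$

The three terms of (20) are therefore

$$\sum_{j\ge1}\sum_{l\ne j}(a_l-b_j^0-a_j+b_j)\Big(\sigma_j\|K_{lj}\|_F^2+\frac nm\|N_{lj}\|_F^2\Big),$$

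$$-\frac12\sum_{j\ge1}p_j^2a_j^2\|S_j\|_F^2-\sum_{0\le l<j}a_la_j\|\sigma_jK_{lj}+\sigma_lK_{jl}^{\rm T}\|_F^2,$$

$$\frac12\sum_{j\ge1}p_jb_j^2\|S_j\|_F^2+\sum_{j\ge1}\sum_{l\ne j}p_js_j^2b_jb_j^0\|K_{lj}\|_F^2.$$

Adding them and using (21), we obtain

$$
\begin{aligned}
-\langle\xi,J\xi\rangle_F={}&\sum_{j\ge1}\frac{p_j}2(p_ja_j^2-b_j^2)\|S_j\|_F^2+\sum_{1\le l<j}a_la_j\sigma_l\sigma_j\|K_{lj}+K_{jl}^{\rm T}\|_F^2\\
&+\frac nm\sum_{j\ge1}\sum_{l\ne j}(a_j-b_j+b_j^0-a_l)\|N_{lj}\|_F^2.
\end{aligned}\tag{22}
$$

All coefficients in (22) are positive:

- In case (a), $a_j>b_j$ and $b_j^0=c\ge a_l$. Moreover, $p_ja_j^2>b_j^2$ is equivalent to $cs_j\sqrt{p_j}>1$, which is the hypothesis.
- In case (b), $\Sigma=I$, $\alpha=0$ and $P_0=0$. Hence every $a_l=1$, while $b_j<1/s_j=p_j$ and $b_j<b_j^0$.

Thus $J\preceq0$, and its kernel is exactly the tangent space of $\mathcal T$.

**Attraction.** On $\mathcal T$, the derivative of the layer is $I+DJ$. The column weights of $D$ are constant on $\mathcal T$, and they lie in $(0,\eta]$ because the multipliers are positive. Suppose that $\eta\|J\|<2$. In the inner product weighted by $D^{-1}$, the derivative is then the identity on the tangent space of $\mathcal T$ and a strict contraction on its orthogonal complement.

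Near any point of $\mathcal T$, Taylor expansion about the nearest point of $\mathcal T$ shows that one layer reduces the distance to $\mathcal T$ by a fixed factor. Each step has length at most a constant times that distance. Orbits starting sufficiently close therefore remain nearby and converge to a point of $\mathcal T$.

In case (b), $\eta\|J\|<2$ holds for small $\eta$ by compactness of $\mathcal M$. In case (a), we have $\lambda_iI-M_j\preceq2cI$. Also, $\nu(\Sigma)\preceq cI$ and $\Sigma\nu(\Sigma)\preceq I$ give
$$\frac12\operatorname{tr}\big[(\nu(\Sigma)\dot\Sigma)^2\big]\le\frac{2cn}m\|\xi\|_F^2.$$
By (20) and $J\preceq0$, it follows that $\|J\|\le4cn/m$. Hence $\eta<m\epsilon^2/(2n)$ suffices. ∎

## References

[1] K. H. R. Chan, Y. Yu, C. You, H. Qi, J. Wright, Y. Ma, ReduNet: A white-box deep network from the principle of maximizing rate reduction, J. Mach. Learn. Res. 23 (2022).

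[2] Y. Yu, K. H. R. Chan, C. You, C. Song, Y. Ma, Learning diverse and discriminative representations via the principle of maximal coding rate reduction, NeurIPS, 2020.

[3] V. Papyan, X. Y. Han, D. L. Donoho, Prevalence of neural collapse during the terminal phase of deep learning training, Proc. Natl. Acad. Sci. 117 (2020).

[4] P. Wang, H. Liu, D. Pai, Y. Yu, Z. Zhu, Q. Qu, Y. Ma, A global geometric analysis of maximal coding rate reduction, ICML, 2024, arXiv:2406.01909.

[5] P. Wang, P. Chen, H. Liu, R. Jiang, A local geometric analysis of maximal coding rate reduction via error bounds, arXiv:2610.05072, 2026.

[6] Z. Huang, Q. Yan, B. Dai, X. Tang, A simple but accurate approximation for multivariate Gaussian rate-distortion function and its application in maximal coding rate reduction, arXiv:2506.18613, 2025.

[7] Z. Huang, Q. Yan, B. Dai, X. Tang, Lightweight adaptive ReduNet via hyperspherical manifold learning, arXiv:2608.20668, 2026.

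[8] J. J. Benedetto, M. Fickus, Finite normalized tight frames, Adv. Comput. Math. 18 (2003).

[9] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005).

[10] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. 176 (2019).

[11] A.-A. Muşat, N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804, 2025.

[12] K. Dykema, N. Strawn, Manifold structure of spaces of spherical tight frames, Int. J. Pure Appl. Math. 28 (2006).
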